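# Exact sampling from an unknown finite Markov chain at the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact sampler watches a Markov chain and returns independent draws from its stationary distribution. We determine how many transitions each draw must cost when the chain is irreducible on $n$ known states and nothing else is known about it. One sampler returns $m$ exact i.i.d. draws after $mR(P)+o(m)$ transitions on average, for every such transition matrix $P$. No sampler that is exact for all these chains has a smaller leading term at any $P$. The rate $R(P)$ is the best constant in a relative entropy inequality. We prove a two-sided Cheeger inequality for it, and show that for reversible chains it is within a factor of 12 of the best constant in a discrete Onofri inequality. For random walk on a torus with side and dimension at least three, the rate is exactly $n-1$, although a single draw needs order $n\log n$ transitions. We also determine the rate under prior information, at matrices interior to the class that the information allows. Only transitions are counted, not computation.

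## 1 Introduction

Consider a Markov chain that we can watch but cannot analyze, and suppose we need an i.i.d. sample from its stationary distribution $\pi$. Discarding a burn-in and thinning the remainder gives only an approximation, whose error we cannot assess. Exact, or perfect, sampling removes the error, and this paper is about what that costs.

Flegal and Herbei (2012), building on Asmussen et al. (1992) and Blanchet and Meng (2005), implement an exact sampler on general state spaces by means of a Bernoulli factory. It requires drift and minorization constants, and they find its speed very sensitive to their quality. They obtain large samples by repeating the whole construction for each draw. Their experiments raise two questions: (i) how many transitions does a draw require when many draws are wanted, and (ii) how does the answer depend on what has been proved about the chain beforehand? We answer both for finite state spaces, to first order in the number of draws.

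On a finite space exact sampling needs no convergence bound at all. Asmussen et al. (1992) showed that it suffices to know the number of states, and that no comparable universal sampler exists on infinite spaces. Lovász and Winkler (1995) gave a sampler whose running time is polynomial in the maximal hitting time. Propp and Wilson (1998) reduced this to a constant times the cover time. That order is optimal for one draw, because every state must be visited. If the chain can be restarted at will, they need only a constant times the mean hitting time. To our knowledge, the optimal cost of many draws has not been determined.

Write $D(\pi\|\pi')$ for relative entropy and $D(P\|P')$ for the relative entropy per step between two chains. We show that the optimal number of transitions per draw is
$$
R(P)=\sup_{P'\ne P}\frac{D(\pi\|\pi')}{D(P\|P')},
$$
where $P'$ ranges over all irreducible chains on the same states and $\pi'$ is its stationary distribution. One sampler attains this rate at every $P$. The chain may be periodic or nonreversible, and the sampler is not told which transitions are possible.

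Our second result makes the rate usable. With $Q(A,A^c)$ the stationary probability of a step from $A$ to its complement,
$$
\max_A\frac{\pi(A^c)}{Q(A,A^c)}\;\le\;R(P)\;\le\;\max_A\frac{\pi(A)\pi(A^c)}{Q(A,A^c)^2}.\tag{1}
$$
The two sides agree for random walk on any sufficiently well connected regular graph. On the two-dimensional torus with $n$ vertices they give $n-1\le R(P)\le n$. For comparison, the mean hitting time there has order $n\log n$, and the cover time has order $n\log^2n$ (Dembo et al., 2004).

The sampler generates all $m$ draws together. The ratio of the probabilities of two samples is a product of powers of the unknown $\pi(x)$. Routing the exponents along the edges of the chain turns it into a product of forward and backward transition probabilities, which rejection sampling can realize. A routing based on the Poisson equation needs only $o(m)$ backward transitions. This gives the correct distribution conditional on the sample being typical, and a rarely used linear Bernoulli factory removes the conditioning.

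Several ingredients have precedents. The lower bound is the change of measure argument of sequential analysis (Chernoff, 1959). Fill (1998) used time reversal in exact rejection sampling, and our normal deconvolution comes from the local comparison of experiments (Le Cam, 1986). Correcting a cheap approximation by a rare expensive step goes back at least to Keane and O'Brien (1994). Göbel et al. (2024) apply it to chains with computable transition matrices and known mixing bounds. Optimal conversion rates are known for extracting fair bits (Elias, 1972), and for finitely many hypotheses with a fixed sample size, where Rényi divergences govern the answer (Mu et al., 2021; Farooq et al., 2023).

Section 2 states the main results. Section 3 builds the rejection sampler and Section 4 makes it exact. Section 5 contains examples and Section 6 discusses limitations. The longer proofs are in the appendices.

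## 2 The cost of an exact draw

Let $\mathsf X=\{1,\dots,n\}$ with $n\ge2$, and let $\mathcal P$ be the set of irreducible transition matrices on $\mathsf X$. For $P\in\mathcal P$ with stationary distribution $\pi$, put $Q(x,y)=\pi(x)P(x,y)$. The time reversal is $P^*(y,x)=Q(x,y)/\pi(y)$. Let $H(x,y)$ be the mean hitting time of $y$ from $x$, and let $H$ be its maximum. Define
$$
D(\pi\|\pi')=\sum_x\pi(x)\log\frac{\pi(x)}{\pi'(x)},\qquad 
D(P\|P')=\sum_{x,y}Q(x,y)\log\frac{P(x,y)}{P'(x,y)}.
$$

### 2.1 The optimal rate

A *sampler* reads a trajectory $X_0,X_1,\dots$ and may use independent auxiliary randomness. At a stopping time $N_m$ it returns $Y_1,\dots,Y_m$. Prior information is described by a class $\mathcal C\subseteq\mathcal P$. The sampler is *exact on* $\mathcal C$ if, for every $P\in\mathcal C$ and every starting state, it stops almost surely and its outputs are i.i.d. from $\pi$.

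For $P\in\mathcal C$, let $R_{\mathcal C}(P)$ be the least $R\ge0$ such that
$$
D(\pi\|\pi')\le R\,D(P\|P')\quad\text{for all }P'\in\mathcal C\text{ with }D(P\|P')<\infty.\tag{2}
$$
Thus $R_{\mathcal C}\le R_{\mathcal P}=R$. Call $P$ *interior* if $\mathcal C$ contains all transition matrices sufficiently close to $P$ that have the same zero entries. When $\mathcal C=\mathcal P$, every $P$ is interior.

**Theorem 1.** *Let $P\in\mathcal C$. Every sampler that is exact on $\mathcal C$ satisfies*
$$
\mathrm E_P N_m\ge mR_{\mathcal C}(P)-H.
$$
*Moreover, along any sequence of such samplers, $\Pr_P(N_m\le rm)\to0$ for each $r<R_{\mathcal C}(P)$.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *For every $\mathcal C\subseteq\mathcal P$ and every $m$, Algorithm 2 below is exact on $\mathcal C$ and has finite mean cost at every $P\in\mathcal C$. At every interior $P$,*
$$
\mathrm E_PN_m\le mR_{\mathcal C}(P)+O(m^{49/50}),
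$$
*where the implied constant may depend on $P$.*

The proof occupies Sections 3 and 4.

*Remark 1.* The sample size need not be fixed in advance. Running the algorithm on blocks of sizes $1,2,3,\dots$ yields an infinite i.i.d. sequence. At an interior $P$, its first $m$ terms cost $mR_{\mathcal C}(P)+o(m)$ transitions on average.

### 2.2 Bounds on the rate

Let $\sigma^2(f)$ be the asymptotic variance of the ergodic averages of $f$. Let $\tau(P)$ be the largest value of $\sigma^2(f)/\mathrm{Var}_\pi(f)$ over nonconstant $f$. Finally, let $R_0(P)$ be the least constant such that, for all $f:\mathsf X\to\mathbb R$,
$$
\log\pi(e^f)-\pi(f)\le R_0(P)\sum_{x,y}Q(x,y)\log\cosh\frac{f(x)-f(y)}2.\tag{3}
$$
This is a discrete analogue of the inequality of Onofri (1982) on the sphere.

**Theorem 3.** *Let $P\in\mathcal P$, and let $A$ range over nonempty proper subsets of $\mathsf X$.*

1. *$R(P)\ge\tau(P)$ and $R(P)\ge\max_A\pi(A^c)/Q(A,A^c)\ge n-1$.*
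2. *$R(P)\le\max_{x\neq y}\{H(x,y)+H(y,x)\}$.*
3. *$R(P)\le R_0(P)\le\max_A\pi(A)\pi(A^c)/Q(A,A^c)^2$.*
4. *If $P$ is reversible, then $R_0(P)\le12R(P)$.*

*Proof.* See Appendix B. ∎

## 3 Rejection sampler for the counts

Let $M_j(k;q)$ be the multinomial probability that $j$ draws from $q$ have count vector $k$. It suffices to generate $k$ with probability
$$
\ell(k)=M_m(k;\pi),
$$
since the corresponding states can then be put in uniformly random order. Throughout,
$$
\delta=m^{-1/50},\qquad s=\lceil\delta^2m\rceil .
$$
We write $|\cdot|$ for the maximum norm, $v_\bullet$ for the sum of the entries of $v$, and $a^v=\prod_i a_i^{v_i}$.

### 3.1 Reading the trajectory

The sampler uses the trajectory only through four operations. By the strong Markov property, each has the stated distribution conditional on everything read before it.

A *forward query* at $x$ waits until the chain is at $x$ and returns the next state. This is a draw from $P(x,\cdot)$.

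A *slow draw* picks a uniform state $x$ and makes one forward query at every other state. It returns $x$ if the resulting edges form a spanning tree directed towards $x$, and otherwise starts again. By the Markov chain tree theorem (Aldous and Fill, 2002), $\pi(x)$ is proportional to the total probability of these trees, so the output has law $\pi$.

A *backward query* at $y$ makes a slow draw $x$ followed by a forward query at $x$. It repeats this until the answer is $y$, and then returns $x$. This is a draw from $P^*(y,\cdot)$.

Each of these three operations reads a number of transitions whose conditional mean is bounded by a constant depending only on $P$.

A *batch* of sizes $(K_x)$ reads until there have been at least $K_x$ transitions from each $x$, and returns the first $K_x$ of them. These are independent draws from the rows of $P$. The time needed for state $x$ is a hitting time, plus $K_x-1$ i.i.d. return times, plus one. Its mean is at most $K_x/\pi(x)+H$ and its variance is $O(K_x)$. Hence the batch has mean cost at most
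$$
\max_x K_x/\pi(x)+O\big(\max_x\sqrt{K_x}\big).\tag{4}
$$

### 3.2 Flows

Fix an interior matrix $c\in\mathcal C$, called the *center*, which serves as a guess for $P$. Let $\mu$ be its stationary distribution, $c^*$ its time reversal, and $\mathcal E=\{(x,y):c(x,y)>0\}$. Put
$$
r=R_{\mathcal C}(c)+\delta,\qquad K_x=\lceil rm\mu(x)\rceil .
$$
Let $\mathcal T$ be the set of count vectors with $k_\bullet=m$ and $|k-m\mu|\le\delta^{-6}\sqrt m$. Choose $\bar k\in\mathcal T$ with $|\bar k-m\mu|\le1$.

For $d\in\mathbb R^n$ with $d_\bullet=0$, let $\psi$ solve $(I-c)\psi=d/\mu$ with $\mu(\psi)=0$. Define two arrays on $\mathcal E$, both linear in $d$, by
$$
F^0(d)(x,y)=\mu(x)c(x,y)\psi(y),\qquad 
J^0(d)(x,y)=\mu(x)c(x,y)\{\psi(y)-c\psi(x)\}.
$$
They have three properties.

- The inflow minus the outflow of $F^0(d)$ at $y$ equals $d(y)$.
- $J^0(d)$ lies in the space $\mathbb V$ of arrays on $\mathcal E$ with zero row sums.
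- Column $y$ of $F^0(d)$ is a multiple of $c^*(y,\cdot)$, and row $x$ of $F^0(d)-J^0(d)$ is a multiple of $c(x,\cdot)$.

For $k\in\mathcal T$ take $d=k-\bar k$. By the integrality theorem for network flows, we can round each entry of $F^0(d)$ up or down to obtain an integer array $F(k)$ with the same net inflows. Likewise round $J^0(d)$ to an integer array $J(k)\in\mathbb V$.

If $P$ is positive on $\mathcal E$, then $P(x,y)/P^*(y,x)=\pi(y)/\pi(x)$, and similarly for $c$. Therefore
$$
\prod_{(x,y)\in\mathcal E}\left\{\frac{P(x,y)}{c(x,y)}\cdot\frac{c^*(y,x)}{P^*(y,x)}\right\}^{F(k)(x,y)}=(\pi/\mu)^{k-\bar k}.\tag{5}
$$

**Lemma 1.** *Let $\theta$ be an array on $\mathcal E$ with $\sum_yc(x,y)\theta(x,y)=0$ for every $x$. There is a function $g$ with $\mu(g)=0$ such that $\langle J^0(d),\theta\rangle=\langle d,g\rangle$ for all $d$ with $d_\bullet=0$, and*
$$
\mu(g^2)\le R_{\mathcal C}(c)\sum_{x,y}\mu(x)c(x,y)\theta(x,y)^2 .
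$$

*Proof.* For small $u$, the matrix $c_u=c(1+u\theta)$ lies in $\mathcal C$. Its stationary distribution is $\mu_u=\mu(1+ug+O(u^2))$ for some $g$ with $\mu(g)=0$. Applying (2) to $c$ and $c_u$ and letting $u\to0$ gives the inequality. Differentiating $\mu_uc_u=\mu_u$ gives
$$
\sum_x\mu(x)c(x,y)\{g(x)+\theta(x,y)\}=\mu(y)g(y).
$$
Multiplying by $\psi(y)$ and summing yields $\langle F^0(d),\theta\rangle=\langle d,g\rangle$. Finally, $\langle F^0(d)-J^0(d),\theta\rangle=0$. ∎

Let $Z$ be the array of transition counts in a batch. When the chain is $c$, denote its mass function, mean and covariance by $p$, $\bar Z$ and $\Sigma$. It takes values in the set $\mathbb L$ of integer points of $\bar Z+\mathbb V$.

Let $U$ be a centered normal vector with the covariance of $M_m(\cdot\,;\mu)$, and set $\Sigma_0=\Sigma-\mathrm{Cov}\,J^0(U)$. Every linear functional on $\mathbb V$ is represented by some $\theta$ as in Lemma 1, and
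$$
\mathrm{Var}\langle J^0(U),\theta\rangle=m\mu(g^2)\le\frac{r-\delta}{r}\,\mathrm{Var}\langle Z,\theta\rangle .
$$
Thus
$$
(\delta/r)\Sigma\preceq\Sigma_0\preceq\Sigma.\tag{6}
$$

Let $\varphi_0$ be the $\mathrm N(0,\Sigma_0)$ density on $\mathbb V$. Here and below, volume is normalized so that a cell of the integer lattice has volume one, and a density on the zero space equals one. For $z\in\mathbb L$ define
$$
b(z)=\varphi_0(z-\bar Z)\,I\big(|z-\bar Z|\le\delta^{-3}\sqrt m\big),\qquad 
G(z)=\sum_{k\in\mathcal T}M_m(k;\mu)\,b(z-J(k)).
$$

### 3.3 The sampler

The batch will supply the part of (5) with exponent $J(k)$. A small test supplies each remaining row or column.

Let $q$ be a known distribution with support $S$, let $v\in\mathbb Z^S$, and suppose we can draw from an unknown distribution $q'$. Put
$$
W=\{u\in\mathbb Z^S:u_\bullet=s,\ |u-sq|\le\delta^{-1}\sqrt m\}.
$$
The procedure $\mathrm{Test}(q,q',v)$ makes $s+v_\bullet$ draws from $q'$. It rejects unless their count vector is $u+v$ for some $u\in W$. In that case it accepts with probability
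$$
(1-\delta)\,M_s(u;q)\big/M_{s+v_\bullet}(u+v;q).\tag{7}
$$

---

**Algorithm 1.**

1. Fail with probability $\delta$.
2. Read a batch of sizes $(K_x)$, with counts $Z$. Fail if it returns a transition outside $\mathcal E$.
3. Select $k\in\mathcal T$ with probability $(1-\delta)M_m(k;\mu)\,b(Z-J(k))/p(Z)$. Fail with the remaining probability.
4. For each $x$, run $\mathrm{Test}(c(x,\cdot),P(x,\cdot),v)$, where $v$ is row $x$ of $F(k)-J(k)$.
5. For each $y$, run $\mathrm{Test}(c^*(y,\cdot),P^*(y,\cdot),v)$, where $v$ is column $y$ of $-F(k)$.
6. Return $k$ if all tests accept. Otherwise fail.

---

The algorithm is well defined under the following conditions, which do not involve $P$.

**(A1)** $r\le1/\delta$, and $(1-\delta)G(z)\le p(z)$ for all $z\in\mathbb L$.

**(A2)** In every test that can arise, $|v_\bullet|\le s$. For every $u\in W$, the vectors $u$ and $u+v$ have positive entries and (7) is at most one.

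**Lemma 2.** *Assume (A1) and (A2). For every $P\in\mathcal P$ there is a number $\alpha(P)$ such that Algorithm 1 returns each $k\in\mathcal T$ with probability $\alpha(P)\ell(k)$. If $P$ vanishes somewhere on $\mathcal E$, then $\alpha(P)=0$. Otherwise*
$$
\alpha(P)\le(\mu/\pi)^{\bar k}\sum_{z\in\mathbb L}b(z)(P/c)^z.\tag{8}
$$

*Proof.* Step 4 accepts only after seeing every edge of $\mathcal E$, which settles the case where $P$ vanishes on one of them. Otherwise $\Pr_P(Z=z)=p(z)(P/c)^z$ for $z\in\mathbb L$. After a shift of the summation variable, Steps 1–3 select $k$ with probability
$$
(1-\delta)^2M_m(k;\mu)\,(P/c)^{J(k)}\sum_{z\in\mathbb L}b(z)(P/c)^z .
$$
In the same way, a test accepts with probability
$$
(1-\delta)\sum_{u\in W}M_s(u;q)(q'/q)^{u+v}=(q'/q)^v\,(1-\delta)\sum_{u\in W}M_s(u;q').
$$
The factor multiplying $(q'/q)^v$ is at most one and does not depend on $k$. By (5), the factors that do depend on $k$ multiply to
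$$
M_m(k;\mu)(\pi/\mu)^{k-\bar k}=\ell(k)(\mu/\pi)^{\bar k}.\qquad∎
$$

Call the center *admissible* if it satisfies (A1), (A2) and

**(A3)** $\alpha(P')\le1-\delta/2$ for every $P'\in\mathcal C$.

Admissibility depends only on $c$, $m$ and $\mathcal C$. It is (A3) that requires the full strength of (2), including alternatives far from $c$.

**Lemma 3.** *Fix an interior $P$. For all large $m$, every interior $c$ with the same support as $P$ and with $|c-P|\le2\delta^{-2}m^{-1/2}$ is admissible. Under $P$, Algorithm 1 fails with probability $O(\delta)$, uniformly over these centers.*

*Proof.* See Appendix C. ∎

## 4 Removing the conditioning

Fix an admissible center and $P\in\mathcal C$. Write $\alpha=\alpha(P)$ and $t=\ell(\mathcal T)>0$. Algorithm 1 succeeds with probability $\alpha t$. When it fails, we must supply the missing mass: $(1-\alpha)\ell(k)$ on $\mathcal T$ and $\ell(k)$ outside it.

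### 4.1 Atypical counts

The *tail sampler* first makes $s$ slow draws. Say that they *stray* if their empirical distribution is more than $\delta^{-6}/(2\sqrt m)$ from $\mu$. If they do not stray, it returns nothing. Otherwise it completes them to $m$ slow draws, with counts $k$.

Let $\rho_k$ be the conditional probability of straying given $k$. It does not depend on $P$. For $k\notin\mathcal T$, the inequality of Hoeffding (1963) for sampling without replacement gives
$$
\rho_k\ge1-\exp(-\delta^{-10}/2)\ge1/3 .
$$
The tail sampler returns such a $k$ with probability $1/(3\rho_k)$, and in all other cases returns nothing. It therefore returns each $k\notin\mathcal T$ with probability exactly $\ell(k)/3$.

### 4.2 Bernoulli factory

We need the linear factory studied by Flegal and Herbei (2012), in the version of Huber (2016). For known $a>1$ and $\omega\in(0,1)$, it converts coins of unknown probability $w$ satisfying $aw\le1-\omega$ into one $aw$-coin. It uses at most $9.5a/\omega$ flips on average.

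Repeatedly choose one of two experiments with equal probability. In the first, run Algorithm 1 and declare heads if it succeeds. In the second, make $m$ slow draws and declare tails if their counts lie in $\mathcal T$. The first declaration is a coin of probability $w=\alpha/(1+\alpha)$, and it takes at most $2/t$ experiments on average.

Put $\eta=\delta/8$ and $a=2/(1-\eta)$. By (A3), $2w\le1-2\eta$, so $aw\le1-\eta$. Draw $j\ge0$ with probability $\eta(1-\eta)^j$. Then flip one $w$-coin and $j$ of the $aw$-coins. All show heads with probability
$$
\frac{\eta w}{1-2w}=\frac{\eta\alpha}{1-\alpha}.\tag{9}
$$
We call this the *correction coin*. It uses $O(\delta^{-2}/t)$ experiments on average.

### 4.3 Exact sampling algorithm

---

**Algorithm 2.**

1. Make $s$ forward queries at each state and form the empirical matrix $\hat P$. Consider the interior matrices that have the support of $\hat P$ and lie within $\delta^{-2}m^{-1/2}$ of it. Choose $c$ among them with $R_{\mathcal C}(c)$ within $\delta$ of the infimum. If there is no such matrix, or if $c$ is not admissible, output the counts of $m$ slow draws.
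2. Run Algorithm 1. If it returns $k$, output $k$.
3. Make $m$ slow draws, with counts $k_0$. If $k_0\notin\mathcal T$, output $k_0$.
4. With probability $\eta/(3+\eta)$, output $k_0$. Otherwise run the tail sampler. If it returns some $k$, flip the correction coin and output $k$ on heads. Repeat this step until there is an output.

---

The algorithm stops at its first output and arranges the corresponding states in uniformly random order.

*Proof of Theorem 2.* For exactness, condition on Step 1. Only an admissible center needs discussion. In Step 4, the odds of outputting a given $k\notin\mathcal T$ rather than $k_0$ are $\ell(k)\alpha/(1-\alpha)$, by (9). So this step keeps $k_0$ with probability $(1-\alpha)/(1-\alpha t)$, and outputs $k\notin\mathcal T$ with probability $\alpha\ell(k)/(1-\alpha t)$.

The total probability of a given $k\in\mathcal T$ is therefore
$$
\alpha\ell(k)+(1-\alpha t)\,\ell(k)\,\frac{1-\alpha}{1-\alpha t}=\ell(k).
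$$
For $k\notin\mathcal T$ it is
$$
(1-\alpha t)\left\{\ell(k)+t\,\frac{\alpha\ell(k)}{1-\alpha t}\right\}=\ell(k).
$$

Next we bound the cost for an arbitrary admissible center, with constants depending only on $P$. By (A1), (A2) and (4), one experiment of Section 4.2 costs $O(m/\delta)$ on average. Step 4 is reached with probability at most $t$ and has $O(1/\delta)$ rounds on average. Each round calls the correction coin with probability at most $1-t$. The factor $t$ cancels the $1/t$ in the cost of that coin, so all correction coins together have mean cost
$$
O\big((1-t)\delta^{-4}m\big).\tag{10}
$$
Whatever the result of Step 1, the rest of the algorithm thus costs $O(\delta^{-4}m)$ on average. In particular, the mean is finite.

Now let $P$ be interior and $m$ large. Step 1 costs $O(s)$. By Hoeffding's inequality, $|\hat P-P|\le\delta^{-2}m^{-1/2}$ except with probability at most $2n^2\exp(-2\delta^{-2})$. The remaining steps contribute $o(1)$ to the mean cost on this exceptional event.

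Off that event, $\hat P$ has the support of $P$, so $P$ is itself a candidate in Step 1. Hence $r\le R_{\mathcal C}(P)+2\delta$, Lemma 3 applies, and $|\mu-\pi|=O(\delta^{-2}m^{-1/2})$. By (4), Step 2 costs at most $mR_{\mathcal C}(P)+O(\delta m)$. Step 3 is reached with probability $O(\delta)$ and contributes $O(\delta m)$.

Hoeffding's inequality also shows that $1-t$ and the probability of straying are both $O(e^{-1/\delta})$. The tail sampler therefore contributes $O(s/\delta)=O(\delta m)$, and (10) is $o(1)$. Since $\delta m=m^{49/50}$, the proof is complete. ∎

## 5 Examples

### 5.1 Two-state example

Let $P(1,2)=u$ and $P(2,1)=v$, and write $D_2$ for the relative entropy between two Bernoulli laws. We have
$$
D_2(u\|u')\ge u\log(u/u')+u'-u.\tag{11}
$$
Using $\log x\le x-1$ as well,
$$
D(\pi\|\pi')=\frac{u\log(u/u')+v\log(v/v')}{u+v}+\log\frac{u'+v'}{u+v}
\le\frac{D_2(u\|u')+D_2(v\|v')}{u+v}.
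$$
The last expression is at most $D(P\|P')/\min(u,v)$. The left side of (1) gives the matching lower bound, so $R(P)=1/\min(u,v)$.

### 5.2 Random walk example

For simple random walk on a connected regular graph, let $\partial A$ be the set of edges leaving $A$. By (1), $R(P)=n-1$ whenever
$$
|\partial A|\ge(\text{degree})\sqrt{\frac{|A|(n-|A|)}{n-1}}\qquad\text{for all }A.
$$

**Corollary 1.** *Let $P$ be simple random walk on $\mathbb Z_L^d$, with $L\ge3$ and $n=L^d$. Then $R(P)=n-1$ if $d\ge3$, and $n-1\le R(P)\le n$ if $d=2$.*

*Proof.* Bollobás and Leader (1991) prove that, for $|A|\le n/2$,
$$
|\partial A|\ge\min_{1\le j\le d}2j\,|A|^{1-1/j}L^{d/j-1}.
$$
The ratio on the right of (1) is symmetric in $A$ and $A^c$. For $|A|\le n/2$ it is at most
$$
\max_{1\le j\le d}\,(d/j)^2L^{2-2d/j}\,|A|^{2/j-1}(n-|A|).
$$
The terms with $j\ge2$ are at most $n-1$, because $xL^{1-x}\le1$ for $x\ge1$. The term with $j=1$ is at most $d^2L^2/4$. This equals $n$ when $d=2$, and is at most $n-1$ when $d\ge3$. ∎

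### 5.3 The value of a convergence bound

Let $z$ minimize $\pi$, so that $\pi(z)\le1/n$, and write $1_z$ for the point mass at $z$. For $u,v\in(0,1)$ define
$$
P'(x,\cdot)=(1-u)P(x,\cdot)+u1_z\quad(x\ne z),\qquad 
P'(z,\cdot)=vP(z,\cdot)+(1-v)1_z.
$$
Balancing the flows into and out of $z$ gives $1-\pi'(z)\le v/(u+v)$. Also,
$$
D(P\|P')\le-\log(1-u)+\pi(z)\log(1/v).
$$

First suppose $\mathcal C$ is defined by an upper bound on the total variation mixing time. Take $u=0.9$ and let $v\to0$. These chains mix in one step, so they belong to $\mathcal C$. They give
$$
R_{\mathcal C}(P)\ge\{1-\pi(z)\}/\pi(z)\ge n-1.
$$
For the tori of Corollary 1 with $d\ge3$, such a bound therefore does not lower the rate at all.

Next let $\mathcal C$ consist of the chains satisfying a minorization $P'(x,\cdot)\ge\varepsilon\nu$ for all $x$, with $\varepsilon$ and $\nu$ known. Suppose the true chain satisfies it with a better constant $\varepsilon_0\ge2\varepsilon$. Take $u=v=\varepsilon/\varepsilon_0$, so that $P'\in\mathcal C$ and $\pi'(z)\ge1/2$. If $n\ge\max\{4,u^{-1}\log u^{-1}\}$, then $D(P\|P')\le3u$, and Pinsker's inequality gives $D(\pi\|\pi')\ge1/8$. Thus
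$$
R_{\mathcal C}(P)\ge\frac{\varepsilon_0}{24\,\varepsilon}.
$$
A sampler that observes only the states must pay for a loose constant on every draw, however much it has learned from earlier ones. This is a finite-state counterpart of the sensitivity that Flegal and Herbei (2012) observed.

## 6 Discussion

Theorems 1 and 2 determine the leading term of the cost of exact sampling for every finite irreducible chain. There is no trade-off between chains: tuning a universally exact sampler to one particular $P$ cannot improve its rate there.

The results concern information rather than computation. Algorithm 2 must evaluate $R_{\mathcal C}$ and check (A3), and we give no efficient way to do so. Its remainder term depends on $P$ and was chosen for ease of proof, so we make no claim about its performance at practical sample sizes. The results also do not cover the continuous state spaces of Flegal and Herbei (2012).

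The main question left open concerns intermediate $m$. Without prior information, the cover time and $mR(P)-H$ are both lower bounds. We do not know whether some sampler always costs at most a universal constant times the sum of the cover time and $mR(P)$.

## Appendix A: Proof of Theorem 1

Assume $\mathrm E_PN_m<\infty$, and take $P'\in\mathcal C$ with $D(P\|P')<\infty$. Let $T$ be the first time at or after $N_m$ at which the chain is in its starting state. Then $\mathrm E_PT\le\mathrm E_PN_m+H$.

Since $X_T=X_0$, the mean occupation measure before $T$ is invariant for $P$, so it equals $\pi\,\mathrm E_PT$. The relative entropy between the two laws of the stopped path and the auxiliary randomness is therefore $D(P\|P')\,\mathrm E_PT$. The output is a function of these data, so
$$
mD(\pi\|\pi')\le D(P\|P')(\mathrm E_PN_m+H).
$$
This proves the first assertion.

For $0\le r<R_{\mathcal C}(P)$, choose $P'$ as above and $\epsilon>0$ with $rD(P\|P')+3\epsilon\le D(\pi\|\pi')$. Let $\Lambda_j$ be the log likelihood ratio of $P$ to $P'$ for the first $j$ transitions. Let $B$ be the event that
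$$
N_m\le rm,\qquad 
\Lambda_{N_m}\le m\{rD(P\|P')+\epsilon\},\qquad
\sum_{i=1}^m\log\frac{\pi(Y_i)}{\pi'(Y_i)}\ge m\{D(\pi\|\pi')-\epsilon\}.
$$
The laws of large numbers for the chain and for the outputs give $\Pr_P(N_m\le rm)\le\Pr_P(B)+o(1)$. Exactness under $P'$ and Markov's inequality give
$$
\Pr\nolimits_{P'}(B)\le\exp[-m\{D(\pi\|\pi')-\epsilon\}].
$$
Changing measure at time $N_m$ now gives $\Pr_P(B)\le e^{-\epsilon m}$. ∎

## Appendix B: Proof of Theorem 3

### B.1 Lower bounds

Apply Lemma 1 with $\mathcal C=\mathcal P$, $c=P$ and $d(x)=\pi(x)f(x)$, where $\pi(f)=0$. Take $\theta(x,y)=\psi(y)-P\psi(x)$. The martingale formula for the asymptotic variance gives
$$
\sigma^2(f)=\sum Q\theta^2=\langle J^0(d),\theta\rangle=\pi(fg)\le\{\pi(f^2)R(P)\sigma^2(f)\}^{1/2}.
$$
Hence $\tau(P)\le R(P)$.

For a set $A$, form $P'$ by multiplying all transitions from $A$ to $A^c$ by $\epsilon$ and moving the lost mass to the diagonal. Then $D(P\|P')\le Q(A,A^c)\log(1/\epsilon)$. Under $P'$, visits to $A^c$ begin at rate at most $\epsilon$ and last at most $H$ steps on average. Thus $\pi'(A^c)\le H\epsilon$, and
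$$
D(\pi\|\pi')\ge\pi(A^c)\log\frac1{H\epsilon}-\log2.
$$
Letting $\epsilon\to0$ gives $R(P)\ge\pi(A^c)/Q(A,A^c)$. For a singleton of least stationary mass, this ratio is at least $n-1$.

### B.2 Commute time bound

Let $D(P\|P')<\infty$ and $h=\pi'/\pi$. We may assume $h$ is nonconstant. Let $x$ maximize and $y$ minimize $h$, and put $\kappa=H(x,y)+H(y,x)$.

Let $u$ be the probability, starting from $x$, of hitting $y$ before returning to $x$. Define $v$ with the roles reversed, and define $u',v'$ likewise under $P'$. The standard escape probability identity (Aldous and Fill, 2002, Chapter 2) gives
$$
\pi(x)u=\pi(y)v=1/\kappa,\qquad \pi'(x)u'=\pi'(y)v'.
$$

Consider the excursions from $x$ and from $y$ up to the next visit to $\{x,y\}$. Their occupation measures, weighted by $\pi(x)$ and $\pi(y)$, sum to $\pi$. Retaining only their endpoints can only decrease relative entropy, so
$$
D(P\|P')\ge\pi(x)D_2(u\|u')+\pi(y)D_2(v\|v').
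$$
Put $a_1=u'/u$ and $a_2=v'/v$, so that $a_1/a_2=h(y)/h(x)$. By (11),
$$
\kappa D(P\|P')\ge a_1+a_2-2-\log(a_1a_2)\ge\log\frac{(a_1+a_2)^2}{4a_1a_2}
=\log\frac{\{h(x)+h(y)\}^2}{4h(x)h(y)}.
$$
By the Kantorovich inequality, the last expression is at least $\log\{\pi(h)\pi(1/h)\}$. Since $\pi(h)=1$, Jensen's inequality bounds this below by $D(\pi\|\pi')$.

### B.3 Isoperimetric bound

Write $\mathcal L(f)$ for the left side of (3) and $\Phi(f)$ for the sum on its right. Let $D(P\|P')<\infty$, $h=\pi'/\pi$ and $f=\log h$, so that $\mathcal L(f)=D(\pi\|\pi')$. The two marginals of $Q$ agree, and therefore
$$
\Phi(f)-D(P\|P')=\sum_{x,y}Q(x,y)\log\left\{\frac{P'(x,y)}{P(x,y)}\cdot\frac{h(x)+h(y)}{2h(y)}\right\}.
$$
By Jensen's inequality and $\pi'P'=\pi'$, this is at most
$$
\log\left\{\frac12\sum_{x,y}\frac{\pi'(x)P'(x,y)}{h(y)}+\frac12\right\}=0.
$$
Hence $R(P)\le R_0(P)$.

For the second inequality we show that a variational problem has only constant critical points. Isoperimetry is used for the same purpose in the study of the continuum mean field equation (Lin and Lucia, 2006).

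Let $\Gamma$ denote the right side of (1), and fix $r>\Gamma$. Since $Q(A,A^c)=Q(A^c,A)$, we have the coarea formula
$$
\mathcal V(f):=\frac12\sum_{x,y}Q(x,y)|f(x)-f(y)|=\int Q(\{f>u\},\{f\le u\})\,du .
$$
Also $Q(A,A^c)\le\pi(A)$, so $\pi(A^c)\le\Gamma Q(A,A^c)$ for nonempty $A$. Integrating over level sets gives
$$
\mathcal L(f)\le\max f-\pi(f)\le\Gamma\mathcal V(f).
$$
On the other hand, $\Phi(f)\ge\mathcal V(f)-\log2$. By irreducibility, $\mathcal V$ is a norm on functions modulo constants. Thus $\mathcal L-r\Phi$ attains its maximum at some $f$.

Now put $h=e^f/\pi(e^f)$. The derivative at $f$ in the direction $h$ vanishes, which says
$$
\mathrm{Var}_\pi(h)=\frac r2\sum_{x,y}Q(x,y)\frac{\{h(x)-h(y)\}^2}{h(x)+h(y)}.
$$
Since $\sum Q(x,y)\{h(x)+h(y)\}=2$, the Cauchy–Schwarz inequality shows that the right side is at least $r\mathcal V(h)^2$. But Minkowski's inequality and the coarea formula give
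$$
\sqrt{\mathrm{Var}_\pi(h)}\le\int_0^\infty\sqrt{\pi(h>u)\,\pi(h\le u)}\,du\le\sqrt\Gamma\,\mathcal V(h).
$$
As $r>\Gamma$, it follows that $\mathcal V(h)=0$. So $f$ is constant and the maximum is zero. Letting $r\downarrow\Gamma$ gives $R_0(P)\le\Gamma$.

### B.4 Reversible chains

Given $f$, put $h=e^f$ and
$$
a(x)=\sum_yP(x,y)\frac{2h(y)}{h(x)+h(y)},\qquad w(x)=\max\{a(x),1/2\}.
$$
Reversibility gives $\pi(a)=1$. The quantity $1-a(x)$ is the $P(x,\cdot)$-average of $\tanh\{(f(x)-f(y))/2\}$, and $\tanh^2u\le2\log\cosh u$. Hence
$$
\pi\{(1-w)^2\}\le\pi\{(1-a)^2\}\le2\Phi(f).
$$

Form $P'$ from the entries
$$
P(x,y)\,\frac{2h(y)}{w(x)\{h(x)+h(y)\}}
$$
by adding any missing mass to the diagonal. It is reversible, with $\pi'$ proportional to $\pi hw$. Moreover,
$$
\pi(\log w)\le\pi(w-a)=\pi\{(\tfrac12-a)_+\}\le\tfrac12\pi\{(1-a)^2\}\le\Phi(f).
$$
Thus $D(P\|P')\le\Phi(f)+\pi(\log w)\le2\Phi(f)$, which gives
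$$
\mathcal L(f+\log w)=D(\pi\|\pi')\le2R(P)\Phi(f).
$$
Since $w\ge1/2$, we also have $\mathcal L(-\log w)\le\pi(1/w+w-2)\le4\Phi(f)$. The convexity of $\mathcal L$ and the inequality $\log\cosh2u\le4\log\cosh u$ now yield
$$
\mathcal L(f/2)\le\{R(P)+2\}\Phi(f)\le4\{R(P)+2\}\Phi(f/2).
$$
Therefore $R_0(P)\le4R(P)+8\le12R(P)$, because $R(P)\ge1$. ∎

## Appendix C: Proof of Lemma 3

All constants here depend only on $P$. Recall that $m^{-1/2}=\delta^{25}$. For the centers in question, the positive entries of $c$, $c^*$ and $\mu$ are bounded below, and the linear maps $F^0$ and $J^0$ are bounded. The differences $c^*-P^*$ and $\mu-\pi$ are $O(\delta^{-2}m^{-1/2})$. Also $\delta\le r=O(1)$, by Theorem 3. By (6), the eigenvalues of $\Sigma$ and $\Sigma_0$ on $\mathbb V$ lie between constant multiples of $\delta m$ and $m$.

We use two elementary estimates.

**(E1)** Suppose the positive entries of $q$ are bounded below. Let $u$ be an integer vector on the support of $q$ with $u_\bullet=j$ and $w=1+|u-jq|=o(j^{2/3})$. By Stirling's formula, $M_j(u;q)$ equals the normal density with the same mean and covariance, times $1+O(w/j+w^3/j^2)$.

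**(E2)** Suppose a normal density has covariance at least a constant times $\delta^2m$. At distance $O(\delta^{-6}\sqrt m)$ from its mean, an $O(1)$ change of argument multiplies it by $1+O(\delta^{17})$.

Comparing lattice sums with integrals by (E2) shows, in particular, that $\sum_zb(z)\le2$ for large $m$.

### C.1 The selection step

For $k\in\mathcal T$ we have $|J(k)|=O(\delta^{-6}\sqrt m)$. So $G(z)$ vanishes unless $|z-\bar Z|=O(\delta^{-6}\sqrt m)$. In this range, (E1) applies to $p(z)$ and to $M_m(k;\mu)$ with relative error $O(\delta^5)$.

Let $V\sim\mathrm N(0,\Sigma_0)$ be independent of $U$, and let $\varphi_U$ be the density of $U$. Then $J^0(U)+V\sim\mathrm N(0,\Sigma)$, so
$$
p(z)=\{1+O(\delta^5)\}\int\varphi_U(u)\,\varphi_0\big(z-\bar Z-J^0(u)\big)\,du.\tag{12}
$$
Partition the domain of integration into congruent lattice cells around the points $k-m\mu$. On the cell of $k$ we have $J^0(u)=J(k)+O(1)$. By (E1) and (E2), each nonzero term of $G(z)$ is $1+O(\delta^5)$ times the integral over its cell. Hence $G(z)\le\{1+O(\delta^5)\}p(z)$ for all $z$, and (A1) holds for large $m$.

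Now suppose $|z-\bar Z|=O(\delta^{-2}\sqrt m)$. Write $(U,V)$ as a linear image of a standard normal vector $\xi$ of fixed dimension, with $|U|+|V|=O(\sqrt m\,|\xi|)$. Condition on $J^0(U)+V=z-\bar Z$. The covariance of $\xi$ is then a projection, and its mean has length
$$
\langle z-\bar Z,\Sigma^{-1}(z-\bar Z)\rangle^{1/2}=O(\delta^{-5/2}).
$$
By Chebyshev's inequality, with conditional probability $1-O(\delta^6)$ both $|U|$ and $|V|$ are at most $\delta^{-3}\sqrt m/2$. On that event $U$ lies in the cell of a nonzero term of $G(z)$. These cells thus carry all but a fraction $O(\delta^6)$ of the integral in (12), and
$$
G(z)=\{1+O(\delta^5)\}p(z).
$$

Under $P$, Step 2 of Algorithm 1 never fails. The mean of $Z$ is within $O(\delta^{-2}\sqrt m)$ of $\bar Z$, and its covariance is $O(m)$. So $Z$ is in the range just considered with probability $1-O(\delta^4)$, and Step 3 fails with probability $O(\delta)$.

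### C.2 The tests

By the third property of the flows in Section 3.2, every test has
$$
v=v_\bullet q+O(1),\qquad |v|=O(\delta^{-6}\sqrt m)=O(\delta^{17}s).
$$
For $u\in W$, the vectors $u$ and $u+v$ are therefore positive, and
$$
u+v-(s+v_\bullet)q=u-sq+O(1).
$$
Apply (E1) to both multinomial probabilities in (7). The two normal covariances differ by a factor $1+O(\delta^{17})$, and the exponents are $O(\delta^{-4})$. Together with (E2), this shows that (7) equals $(1-\delta)\{1+O(\delta^{13})\}$. Hence (A2) holds for large $m$.

Under $P$, the distributions $q'$ and $q$ have the same support. The observed counts minus $v$ have mean $sq+O(\sqrt m)$ and covariance $O(s)$. They lie in $W$ with probability $1-O(\delta^4)$. Each of the $2n$ tests thus rejects with probability $O(\delta)$, which proves the failure bound.

### C.3 The bound on $\alpha$

Let $P'\in\mathcal C$ and $\Delta=D(c\|P')$. If $\Delta=\infty$, then $\alpha(P')=0$. Otherwise (2) gives
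$$
D(\mu\|\pi')\le(r-\delta)\Delta.\tag{13}
$$

Suppose first that $m\Delta\le\delta^{-10}$. By (13) and Pinsker's inequality, $|\pi'-\mu|=O(\delta^{-5}m^{-1/2})$. By Chebyshev's inequality, the counts of $m$ draws from $\pi'$ lie in $\mathcal T$ with probability $t'=1-O(\delta^{12})$. The success probability $\alpha(P')t'$ is at most $1-\delta$, because of Step 1 of Algorithm 1. Hence $\alpha(P')\le1-\delta/2$ for large $m$.

Suppose instead that $m\Delta>\delta^{-10}$, and let $\theta=\log(P'/c)$ on $\mathcal E$. The row sums of $P'$ over $\mathcal E$ are at most one, so
$$
\Delta\ge\sum_{(x,y)\in\mathcal E}\mu(x)c(x,y)\{e^{\theta(x,y)}-1-\theta(x,y)\}.
$$
It follows that $|\theta|=O(\sqrt\Delta+\Delta)$. The same argument and (13) give $|\log(\pi'/\mu)|=O(\sqrt\Delta+\Delta)$.

On the support of $b$, each $z(x,y)$ is within $\delta^{-3}\sqrt m+1$ of $rm\mu(x)c(x,y)$. Also $|\bar k-m\mu|\le1$. Substituting in (8), and then using (13) and $\sqrt{m\Delta}<\delta^5m\Delta$, we obtain
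$$
\begin{aligned}
\log\alpha(P')&\le\log2+mD(\mu\|\pi')-rm\Delta+O\{\delta^{-3}\sqrt m(\sqrt\Delta+\Delta)\}\\
&\le\log2-\delta m\Delta+O(\delta^2m\Delta).
\end{aligned}
$$
For large $m$ this is at most $\log2-\delta^{-9}/2$, uniformly in $P'$. Thus (A3) holds. ∎

## References

Aldous, D. and Fill, J. A. (2002). *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph.

Asmussen, S., Glynn, P. W. and Thorisson, H. (1992). Stationarity detection in the initial transient problem. *ACM Trans. Model. Comput. Simul.* 2, 130–157.

Blanchet, J. and Meng, X.-L. (2005). Exact sampling, regeneration and minorization conditions. Technical report.

Bollobás, B. and Leader, I. (1991). Edge-isoperimetric inequalities in the grid. *Combinatorica* 11, 299–314.

Chernoff, H. (1959). Sequential design of experiments. *Ann. Math. Statist.* 30, 755–770.

Dembo, A., Peres, Y., Rosen, J. and Zeitouni, O. (2004). Cover times for Brownian motion and random walks in two dimensions. *Ann. of Math.* 160, 433–464.

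Elias, P. (1972). The efficient construction of an unbiased random sequence. *Ann. Math. Statist.* 43, 865–870.

Farooq, M. U., Fritz, T., Haapasalo, E. and Tomamichel, M. (2023). Matrix majorization in large samples. arXiv:2301.07353.

Fill, J. A. (1998). An interruptible algorithm for perfect sampling via Markov chains. *Ann. Appl. Probab.* 8, 131–162.

Flegal, J. M. and Herbei, R. (2012). Exact sampling for intractable probability distributions via a Bernoulli factory. *Electron. J. Stat.* 6, 10–37.

Göbel, A., Liu, J., Manurangsi, P. and Pappik, M. (2024). Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.* 25, 577–591.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4, 213–219.

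Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Lin, C.-S. and Lucia, M. (2006). Uniqueness of solutions for a mean field equation on torus. *J. Differential Equations* 229, 172–185.

Lovász, L. and Winkler, P. (1995). Exact mixing in an unknown Markov chain. *Electron. J. Combin.* 2, R15.

Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2021). From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica* 89, 475–506.

Onofri, E. (1982). On the positivity of the effective action in a theory of random surfaces. *Comm. Math. Phys.* 86, 321–326.

Propp, J. G. and Wilson, D. B. (1998). How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. *J. Algorithms* 27, 170–217.
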